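# Oracle complexity of solving systems of linear equations by quantum annealing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many calls to an annealer with $k$ qubits per unknown are needed to solve an $n\times n$ system $Ax=b$ of condition number at most $\kappa$ to relative residual $\varepsilon$. The annealer returns an exact Boltzmann sample or an exact ground state, the encoding of the unknowns is arbitrary, and the only other access to the matrix is through products with $A^TA$. For $\kappa\ge Ck^22^k$ and $\varepsilon\le1/100$, the optimal number of calls, in the worst case over all dimensions, is $2^{-k}\kappa\ln(1/\varepsilon)$ up to a factor polynomial in $k$. Thus, for fixed $k$, even a perfect annealer improves on the worst-case bound for conjugate gradients by at most a constant factor. For $\varepsilon\le1/\kappa$, a weaker lower bound of order $(\kappa/(k^22^k))^{1/4}$ holds in every dimension $n\ge\kappa^2$.

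**Keywords:** quantum annealing, system of linear equations, Boltzmann distribution, condition number, oracle complexity.

## 1. Introduction

Quantum annealing [1] is a method of minimizing a quadratic function of binary variables. A physical annealer does not find the minimum with certainty, and its output is commonly modelled by the Boltzmann distribution. To solve $Ax=b$ on such a device, one writes each of the $n$ unknowns with $k$ bits and submits the function $|Ax-b|^2$. Since $k$ is small, the computation is repeated on a recentred and rescaled grid.

Iterations of this kind are developed in [2, 3, 4]. Borle and Lomonaco [5] ask whether annealing is worthwhile for linear algebra, and their simulations single out ill-conditioned systems as a promising case. Castro et al. [6] observe that the usual iteration needs more bits as the condition number grows. Shalgin and Tikhomirov [7] analyse one equation $ax=b$ in the Boltzmann model. They prove a criterion for exponential convergence and compute how the resulting rate estimate depends on the temperature and the number of qubits. A single equation has condition number one, so it cannot show whether the annealer overcomes the main obstacle to classical iterative methods.

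The classical benchmark is known. Conjugate gradients reach relative residual $\varepsilon$ with $O(\kappa\ln(1/\varepsilon))$ products with $A^TA$, where $\kappa$ is the condition number of $A$. This is optimal among deterministic [8] and randomized [9, 10] matrix–vector algorithms. Those lower bounds do not apply to an annealer, since one call compares $2^{kn}$ points and its answer depends on the whole matrix.

In this paper we determine what such a call is worth. We allow any encoding, penalty and temperature, together with exact products with $A^TA$ and unlimited classical processing of the replies. For $\kappa\ge Ck^22^k$ and $\varepsilon\le 1/100$, the least number $T$ of calls that suffices in all dimensions satisfies

$$
\frac{c}{k\ln 2k}\cdot\frac{\kappa}{2^k}\ln\frac1\varepsilon\ \le\ T\ \le\ Ck^{3/2}\cdot\frac{\kappa}{2^k}\ln\frac1\varepsilon \tag{1}
$$

(Theorems 1 and 2). The lower bound in (1) uses very large $n$. We therefore also prove a weaker bound, still polynomial in $\kappa$, for all $n\ge\kappa^2$ and $\varepsilon\le1/\kappa$ (Theorem 3). We know of no earlier lower bound in terms of $\kappa$ for this oracle.

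The upper bound combines grid refinement with the accelerated inexact proximal method of Monteiro and Svaiter [11] and a randomized orthogonal transform as in [12]. The lower bounds use the classical chain-shaped quadratic and the resisting-oracle idea of raising a function away from the visited points [8]. They also use the method of Simchowitz, El Alaoui and Recht [13, 14], which tracks information about a vector planted in a Gaussian matrix. The new ingredients are a hidden change of variables that weakens every possible encoding (Lemma 2) and a likelihood comparison that holds for Boltzmann samples at every temperature (Lemma 3).

Section 2 defines the model. Section 3.1 gives the algorithm, and Section 3.2 develops the general approach to lower bounds. It is applied to unrestricted dimension in Section 3.3 and to polynomial dimension in Section 3.4.

## 2. Preliminary constructions

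We write $|x|$ for the Euclidean norm and put $|x|_M^2=x^TMx$. The operator and Frobenius norms are $\|X\|$ and $\|X\|_F$, and $\langle X,Y\rangle=\operatorname{tr}X^TY$. The orthogonal projector onto a subspace $K$ is $P_K$, and $P_K^\perp=I-P_K$. The letters $c,C$ denote positive absolute constants whose values may change.

Let $\mathcal A(n,\kappa)$ be the class of systems $Ax=b$ in which $A\in\mathbb R^{n\times n}$ has all singular values in $[1/\kappa,1]$. Put $f(x)=|Ax-b|^2$. We normalize the temperature as in [7].

**Definition 1.** A *call with $k$ qubits per unknown* consists of an encoding $x:\{0,1\}^{kn}\to\mathbb R^n$, a penalty $\phi:\{0,1\}^{kn}\to\mathbb R$ and a parameter $\beta\in(0,\infty]$. The reply is a label $q$ drawn with probability

$$
\mathbb P(q)\propto \exp\big(-\beta^2[f(x(q))+\phi(q)]\big),
$$

together with the vector $A^TAx(q)$. For $\beta=\infty$, the label is uniform on the set of minimizers.

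A constant encoding gives an ordinary product with $A^TA$, that is, a gradient evaluation. The definition also covers rotated or nonuniform grids, auxiliary qubits, and block methods that spend all $kn$ qubits on some of the unknowns.

**Definition 2.** An *algorithm* is given $n,k,\kappa,\varepsilon$ and $A^Tb$. It chooses each call, and finally an output $\hat x$, as a measurable function of these data, the earlier replies and a random seed. Let $T_n(k,\kappa,\varepsilon)$ be the least number of calls with which some algorithm achieves $|A\hat x-b|\le\varepsilon|b|$ with probability at least $2/3$ on every system in $\mathcal A(n,\kappa)$. Put $T(k,\kappa,\varepsilon)=\sup_nT_n(k,\kappa,\varepsilon)$.

Only calls are counted. As in the matrix–vector model, the algorithm cannot read the entries of $A$, for example to factorize it.

Positive definite systems $Hx=h$ with energy $x^THx-2h^Tx$ are included by taking $A=H^{1/2}$. The replies then contain ordinary products with $H$, the condition number of $H$ is at most $\kappa^2$, and the error is measured in the energy norm.

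The lower bounds use just one property of the Boltzmann distribution.

**Proposition 1.** *Fix a call and a label $q$. Suppose that $x(q)^TXx(q)=0$ and that $x(q')^TXx(q')\ge0$ for all $q'$. Then adding $x^TXx$ to $f$ does not decrease the probability of $q$.*

Indeed, the weight of $q$ is unchanged and no other weight increases. The case $\beta=\infty$ follows by taking a limit.

We also need three standard facts.

**(F1)** A GOE matrix $W$ of order $n$ is a symmetric matrix with density proportional to $e^{-n\|W\|_F^2/4}$. Each moment of $\|W\|$ is bounded uniformly in $n$. With probability tending to one, $\|W\|\le2+n^{-1/2}$ and the empirical distribution function of the eigenvalues is uniformly within $n^{-1/2}$ of that of the semicircle law [15]. For $z>2$, the semicircle average of $(z+x)^{-1}$ is $s(z)=(z-\sqrt{z^2-4})/2$.

**(F2)** If $E$ is a uniformly random $m$-dimensional subspace of $\mathbb R^{n}$, $|x|=1$ and $0<u<1$, then $\mathbb P(|P_Ex|^2\le um/n)\le(eu)^{m/2}$ [16, Lemma 2.2].

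**(F3)** Suppose that, under a law $\mathsf P_0$, the matrix $V$ has at most $L$ independent centred Gaussian columns, each of covariance at most $I/d$. Suppose also that $V$ is independent of a random subspace $F$ of dimension at most $\nu$. Then, for any law $\mathsf P$ and $0<u<1$,

$$
u\,\mathbb E_{\mathsf P}\|P_FV\|_F^2\le\frac2d\,\mathrm{KL}(\mathsf P\|\mathsf P_0)+\frac{L\nu}{d}\ln\frac1{1-u}.
$$

This is the Donsker–Varadhan inequality $\mathbb E_{\mathsf P}\psi\le \mathrm{KL}(\mathsf P\|\mathsf P_0)+\ln\mathbb E_{\mathsf P_0}e^\psi$ with $\psi=\frac{ud}2\|P_FV\|_F^2$.

## 3. The number of calls needed to solve a system

### 3.1. An algorithm based on regularized corrections

**Theorem 1.** *For all $k\ge1$, $\kappa\ge1$ and $0<\varepsilon\le1/2$,*

$$
T(k,\kappa,\varepsilon)\le Ck\left(1+\sqrt k\,2^{-k}\kappa\right)\ln\frac1\varepsilon .
$$

**Remark 1.** The algorithm needs neither general encodings nor zero temperature. Apart from gradient evaluations, it submits only quadratic functions with matrix of norm at most $2$, on the uniform $k$-bit grid in $[-1,1]^n$. In this normalization any $\beta\ge2^k\sqrt k$ suffices.

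Write $\Phi=f/2$. For the proof we need the following lemma.

**Lemma 1.** *Let $\lambda=\min\{1,768k4^{-k}\}$. Given $y\in\mathbb R^n$, one can find, with at most $Ck$ calls in expectation, a point $x$ such that*

$$
|\nabla\Phi(x)+\lambda(x-y)|\le\lambda|x-y|. \tag{2}
$$

*Proof.* Put $g=\nabla\Phi(y)$. If $\lambda=1$ or $g=0$, take $x=y-g$. Otherwise let $H=A^TA+\lambda I$ and $p=y-H^{-1}g$. Then $\lambda I\preceq H\preceq2I$, and $f(x)+\lambda|x-y|^2$ equals $|x-p|_H^2$ up to a constant.

Suppose that we know $x$ and $R$ with $|x-p|_H\le R$. We show how one call halves $R$.

Let $U$ be the orthogonal discrete cosine matrix, whose entries have modulus at most $\sqrt{2/n}$, with its columns multiplied by independent random signs. Put $h=2^kR/(8\sqrt n)$. Encode the points

$$
x'=x+hU^T\Delta,\qquad \Delta\in\{-1+(2i+1)2^{-k}:0\le i<2^k\}^n,
$$

and sample with weights $\exp(-\beta^2E)$, where $E=h^{-2}|x'-p|_H^2$ and $\beta\ge2^k\sqrt k$.

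The exact correction is $\Delta^*=U(p-x)/h$, and $|p-x|^2/h^2\le n/(12k)$. Hoeffding's inequality gives $\mathbb P(|\Delta_i^*|>u)\le2e^{-3ku^2}$. Hence

$$
\mathbb E(|\Delta_i^*|-1)_+^2\le\int_1^\infty4ue^{-3ku^2}\,du\le16^{-k}.
$$

By Markov's inequality, with probability at least $1-4^{-k}$ the vector $\Delta^*$ is within $2^{-k}\sqrt n$ of the cube. It is then within twice that distance of the grid, so $\min E\le8n4^{-k}$.

The sampled energy exceeds the minimum by more than $8n4^{-k}$ with probability at most $2^{kn}e^{-8kn}\le4^{-k}$. Thus, with probability at least $1-2\cdot4^{-k}$,

$$
|x'-p|_H^2\le16n4^{-k}h^2=R^2/4 .
$$

Start with $x=y$ and $R=|g|/\sqrt\lambda$, and make $3k$ such steps. Since $\lambda<1$, we have $k\ge7$, and all steps succeed with probability at least $1/2$. In that case

$$
|x-p|_H\le8^{-k}|g|/\sqrt\lambda\le\lambda|g|/8.
$$

The left side of (2) is $|H(x-p)|\le\sqrt2\lambda|g|/8$, whereas $|x-y|\ge|p-y|-|x-p|\ge3|g|/8$. So (2) holds. One further call checks (2), and we repeat the attempt if it fails. ∎

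*Proof of Theorem 1.* We use the scheme of [11]. Put $\alpha_j=j/(2\lambda)$ and $\sigma_j=j(j+1)/(4\lambda)$. Then $\sigma_j=\sigma_{j-1}+\alpha_j$ and $\sigma_j\ge\lambda\alpha_j^2$.

Start from $z_0=x_0$. At step $j$, let $y_j=(\sigma_{j-1}x_{j-1}+\alpha_jz_{j-1})/\sigma_j$ and obtain $x_j$ from Lemma 1 applied to $y_j$. Put $g_j=\nabla\Phi(x_j)$ and $z_j=z_{j-1}-\alpha_jg_j$.

Squaring (2) gives $\langle g_j,x_j-y_j\rangle\le-|g_j|^2/(2\lambda)$. With $x^*=A^{-1}b$, convexity yields

$$
\begin{aligned}
\sigma_j\Phi(x_j)-\sigma_{j-1}\Phi(x_{j-1})
&\le\sigma_j\langle g_j,x_j-y_j\rangle+\alpha_j\langle g_j,z_{j-1}-x^*\rangle\\
&\le\tfrac12|z_{j-1}-x^*|^2-\tfrac12|z_j-x^*|^2 .
\end{aligned}
$$

Summing gives

$$
\Phi(x_j)\le\frac{|x_0-x^*|^2}{2\sigma_j}\le\frac{4\lambda\kappa^2}{j^2}\Phi(x_0).
$$

So $\lceil4\kappa\sqrt\lambda\rceil$ steps halve the residual. Begin at zero and run this scheme $\lceil\log_2(1/\varepsilon)\rceil$ times in succession. The expected number of calls satisfies the stated bound. Stopping at three times that bound leaves success probability at least $2/3$. ∎

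### 3.2. A general approach to lower bounds

We hide the difficult part of the system in a random subspace along which the matrix is small. A set of $2^{kn}$ points cannot be aligned with this subspace to within an angle much smaller than $2^{-k}$, apart from a few exceptional directions.

Let $n\ge8k$, $d=\lfloor n/(4k)\rfloor$ and $\delta=d/n$, so that $1/(8k)\le\delta\le1/(4k)$. Let $N$ be a uniformly random $d$-dimensional subspace of $\mathbb R^n$. For a parameter $\rho\in(0,1)$, put

$$
\eta=2^{-k-7},\qquad \Gamma=P_N^\perp+\eta\rho P_N .
$$

Given $N$, take finitely many independent vectors with law $\mathcal N(0,P_N/d)$, called the *hidden vectors*. Let $v$ be a fixed nontrivial linear combination of them, and let $Z\succeq0$ be a matrix built from them. Let $D$ be a fixed linear combination of $P_N$ and $P_N^\perp$, and let $W$ be an independent GOE matrix. Define

$$
M=W+D-Z,\qquad A^TA=\Gamma M\Gamma/\Lambda,\qquad A^Tb=\Gamma v/\Lambda, \tag{3}
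$$

where $\Lambda>0$ is a constant.

If $0\prec\mu I\preceq M\preceq\Lambda I$, the positive square root defines a system in $\mathcal A(n,\kappa)$ for every $\kappa\ge\sqrt{\Lambda/\mu}/(\eta\rho)$. In the variable $y=\Gamma x$, the solution is $y^*=M^{-1}v$, and success means

$$
|\hat y-y^*|_M\le\varepsilon|y^*|_M. \tag{4}
$$

Replies depend only on $A^TA$ and $A^Tb$, so they make sense for every symmetric $M$. We extend the algorithm arbitrarily to all such replies.

Consider an algorithm making $T$ calls. At the cost of one extra call, which we include in $T$, its output is the point returned by the last call. Let $S_t$ be the image of the encoding used in call $t$.

We introduce an *observer*, who knows $N$, $v$ and the seed but does not influence the algorithm. The observer maintains a $P_N$-invariant subspace $K$, initially $\mathbb Rv$. To *adjoin* $x$ means to add $P_Nx$ and $P_N^\perp x$ to $K$. A point $x$ is *soft modulo $K$* if

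$$
|P_N^\perp P_K^\perp x|<\eta|P_K^\perp x|.
$$

Fix an integer $r$. At call $t$ the observer does the following.

1. While some point of $S_1\cup\dots\cup S_t$ is soft modulo $K$, adjoin the first such point. Call this operation a *pin*, and allow at most $r$ pins during the entire run. Denote the resulting subspace by $K_t$.
2. Receive the label $q_t$ and its point $x_t$. Put $y_t=\Gamma x_t$ and $Q_t=K_t+\mathbb Ry_t$. Learn $M|_{Q_t}$, that is, $My$ for all $y\in Q_t$.
3. Adjoin $x_t$, and then $My_t$.

Let $K_{T+1}$ be the final subspace. All these subspaces have dimension at most $\nu=1+4T+2r$. Given $N$, $v$ and the seed, the record

$$
\tau_t=(q_1,\dots,q_t,M|_{Q_t})
$$

determines the first $t$ replies, the next call and $K_{t+1}$.

Let $\mathcal G_t$ be the event that no point of $S_1\cup\dots\cup S_t$ is soft modulo $K_t$. Since $\Gamma$ commutes with $P_{K_t}$, on $\mathcal G_t$ we have

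$$
|P_NP_{K_t}^\perp y|\le\rho\,|P_N^\perp P_{K_t}^\perp y|\qquad\text{for all }y\in\Gamma(S_1\cup\dots\cup S_t). \tag{5}
$$

Let $e_t$ be the unit vector along $P_{K_t}^\perp y_t$, or zero if $y_t\in K_t$. Then, on $\mathcal G_t$,

$$
P_{Q_t}=P_{K_t}+e_te_t^T,\qquad |P_Ne_t|\le\rho,\qquad P_Ne_t\in K_{t+1}. \tag{6}
$$

**Lemma 2.** *Let $\zeta$ be a positive integer, let $r=kT+\zeta+4$, and suppose that $\nu\le d/2$. Then, for every $t\le T$,*

$$
\mathbb P(\mathcal G_t^c)\le2^{-n}+\mathbb P(\|Z\|_F^2>\zeta).
$$

*Proof.* A *script* prescribes the labels $q_1,\dots,q_T$ and an ordered list of $r$ pins. Each pin is specified by the time at which it is made, the index of an encoding chosen by that time, and a label. There are at most $2^{knT}(T^22^{kn})^r$ scripts.

A script can be executed whether or not its pins are soft. Let $\mathcal E$ be the event that, for some script, all $r$ pins are soft when they are made. This event contains $\mathcal G_t^c$ and depends only on $N$, $v$, $M$ and the seed.

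First replace $Z$ by zero, and condition on $v$, $W$ and the seed. Then $N$ is uniform among the $d$-dimensional subspaces containing $v$. The execution of a fixed script inspects $N$ only through the projections of adjoined vectors. Indeed, adjoining $x_t$ determines $y_t$, $Dy_t$ and hence $My_t$. Adjoining $My_t$ then determines the reply $\Gamma My_t/\Lambda$.

By rotation invariance, conditionally on the past, $N^\perp\cap K^\perp$ is therefore a uniform subspace of $K^\perp$. Its dimension satisfies

$$
m\ge n-d-\nu\ge\Big(1-\frac1{2k}\Big)n\ge n/2.
$$

The next pinned point is determined by the past. By (F2), it is soft with conditional probability at most

$$
(2e\eta^2)^{m/2}\le2^{-(k+5)m}\le2^{-(k+2)n}.
$$

Since $T^2\le2^n$, a union bound gives probability at most $2^{(kT-r)n}=2^{-(\zeta+4)n}$ for $\mathcal E$ in this model.

Now restore $Z$. Given $N$ and the hidden vectors, the density of $W-Z$ relative to $W$ has second moment $e^{n\|Z\|_F^2/2}$. The Cauchy–Schwarz inequality gives

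$$
\mathbb P(\mathcal E,\ \|Z\|_F^2\le\zeta)\le2^{-(\zeta+4)n/2}e^{\zeta n/4}\le2^{-n}.\qquad∎
$$

The next lemma bounds the likelihood ratio of the whole record by that of its matrix–vector products alone. For a subspace $Q$, write $Y_Q=Y-P_Q^\perp YP_Q^\perp$.

**Lemma 3.** *Fix $N$, $v$, the seed, a symmetric matrix $M_0$ and a matrix $Y\succeq0$. Let $\mathsf P$ and $\mathsf P_0$ be the laws of $\tau_t$ for $M=W+M_0-Y$ and $M=W+M_0$, respectively. Then $\mathsf P\ll\mathsf P_0$ and, with $Q=Q_t$,*

$$
\ln\frac{d\mathsf P}{d\mathsf P_0}\le-\frac n2\langle M-M_0,Y_Q\rangle-\frac n4\|Y_Q\|_F^2. \tag{7}
$$

*Proof.* Fix $q_1,\dots,q_t$ and run the observer with these labels prescribed. Then $Q_1$ is fixed, and each $Q_{i+1}\supset Q_i$ is determined by $M|_{Q_i}$. Induction and the orthogonal invariance of the GOE give the following property in both models.

$(*)$ *Conditionally on $M|_Q$, the block $P_Q^\perp WP_Q^\perp$ is distributed as $P_Q^\perp\widetilde WP_Q^\perp$, where $\widetilde W$ is an independent GOE matrix.*

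The density of the first law of $M$ relative to the second is

$$
\exp\Big(-\frac n2\langle M-M_0,Y\rangle-\frac n4\|Y\|_F^2\Big).
$$

Split $Y$ into the orthogonal parts $Y_Q$ and $P_Q^\perp YP_Q^\perp$, and average using $(*)$. This shows that the right side of (7) is exactly the log-likelihood ratio of $M|_Q$ in the prescribed run.

Let $\pi(M)$ be the product of the Boltzmann probabilities of the prescribed labels. The law of the actual record, restricted to these labels, is the law in the prescribed run multiplied by $\mathbb E[\pi(M)\mid M|_Q]$.

For a given $M|_Q$, the calls are the same in both models. By $(*)$, the matrices can be coupled so that the second exceeds the first by $P_Q^\perp YP_Q^\perp$. This difference is positive semidefinite and annihilates $y_1,\dots,y_t$. By Proposition 1, the factor $\mathbb E[\pi(M)\mid M|_Q]$ is at least as large in the second model as in the first. This proves (7). ∎

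### 3.3. Systems of unrestricted dimension

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for $k\ge1$, $\kappa\ge Ck^22^k$ and $0<\varepsilon\le1/100$,*

$$
T(k,\kappa,\varepsilon)\ge\frac{c}{k\ln2k}\cdot\frac{\kappa}{2^k}\ln\frac1\varepsilon .
$$

**Remark 2.** Theorems 1 and 2 give (1). For fixed $k$ and large $\kappa$, the complexity is $\Theta(\kappa\ln(1/\varepsilon))$, as it is without an annealer. The proof lets $n\to\infty$ with the other parameters fixed. Its error terms grow exponentially with the number of calls, so it gives no polynomial bound on $n$.

*Proof.* Suppose that $T$ calls, including the extra final call, suffice in every dimension. Let $\rho=1/(2C_1k)$, where the absolute constant $C_1\ge1$ is determined in Step 2. Put

$$
\gamma=\frac5{\eta\rho\kappa},\qquad\theta=\frac{1-\gamma^2}2,\qquad\omega=\frac{1-\gamma}{1+\gamma}.
$$

By increasing $C$, we may assume that $\gamma$ is smaller than any given absolute constant. Let $\ell$ be the largest even integer with $\omega^\ell\ge20\varepsilon$, and let $L=2\ell$. Then

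$$
20\varepsilon\le\omega^\ell\le\frac12,\qquad \ell\ge\frac{\ln(1/\varepsilon)}{10\gamma}. \tag{8}
$$

Use (3) with hidden vectors $v_0,\dots,v_L$, with $v=v_0$, $D=\frac52I$, $\Lambda=5$, and

$$
Z=\theta\Big[2v_0v_0^T+\sum_{i=1}^L(v_{i-1}+v_i)(v_{i-1}+v_i)^T+(1+\omega)v_Lv_L^T\Big].
$$

Let $V_j$ be the matrix with columns $v_j,\dots,v_L$, and put $V=V_0$. Then $Z=\theta VJV^T$, where $J$ is tridiagonal with diagonal $(3,2,\dots,2,2+\omega)$ and adjacent entries $1$. In particular, $0\preceq J\preceq4I$.

All limits below are in probability as $n\to\infty$. We have $V^TV\to I$. Lemma 2 with $\zeta=5(L+1)$ gives $\mathbb P(\mathcal G_t)\to1$, with $\nu$ independent of $n$.

*Step 1: the solution has a long tail.* Let $G=(W+D)^{-1}$. By (F1) and the independence of $W$ and $V$,

$$
V^TGV\to s(5/2)I=I/2.
$$

Hence $\|G^{1/2}ZG^{1/2}\|\le1-\gamma^2+o(1)$. Since $W+D\succeq(\frac12-o(1))I$, with probability tending to one

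$$
\tfrac14\gamma^2I\preceq M\preceq5I.
$$

The system then belongs to $\mathcal A(n,\kappa)$.

From $y^*=G(v_0+\theta VJV^Ty^*)$, it follows that $V^Ty^*$ converges to the solution $u$ of $(2I-\theta J)u=(1,0,\dots,0)^T$. Substitution shows that

$$
u_j=u_0\omega^j,\qquad u_0=\frac1{\gamma(1+\gamma)}.
$$

In particular, $|y^*|_M^2=v_0^Ty^*\to u_0$. Put $R=2\sqrt{u_0}/\gamma$. By (8),

$$
|V_\ell^Ty^*|^2\to\sum_{j=\ell}^{2\ell}u_j^2\ge\frac{R^2}{16}\,\omega^{2\ell}(1-\omega^{2\ell})\ge(4\varepsilon R)^2 .
$$

On success, (4) gives $|\hat y-y^*|\le\varepsilon R+o(1)$ and $|\hat y|\le2R+o(1)$. Thus $|V_\ell^T\hat y|\ge3\varepsilon R-o(1)$. Since $\hat y\in K_{T+1}$, with probability at least $2/3-o(1)$ we have

$$
\|P_{K_{T+1}}V_\ell\|_F\ge\tfrac32\varepsilon-o(1). \tag{9}
$$

*Step 2: information moves slowly along the chain.* Put $F_0=K_1$ and $F_t=K_{t+1}+MQ_t$. The record $\tau_t$ determines $F_t$, and $\dim F_t\le2\nu$. Define

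$$
a_j(t)=\limsup_{n\to\infty}\mathbb E\|P_{F_t}V_j\|_F^2 .
$$

Clearly $a_0(t)\le L+1$. Also $a_j(0)=0$ for $j\ge1$, because $K_1$ is independent of $V_1$ given $N$.

Fix $j\ge2$ and $t\ge1$. Let $Y$ be the part of $Z$ consisting of the summands with $i\ge j$ and the last term. Then

$$
Y=V_{j-1}J'V_{j-1}^T,\qquad 0\preceq J'\preceq2I,
$$

and $M_0=D-(Z-Y)$ depends only on $v_0,\dots,v_{j-1}$.

Condition on these vectors, on $N$ and on the seed. Under the law $\mathsf P_0$ of Lemma 3, the record is independent of $V_j$. Put $X=M-M_0=W-Y$ and $P=P_{Q_t}$. Apply Lemma 3 and (F3) with $u=1/2$, and average over the conditioning. This gives

$$
\mathbb E\|P_{F_t}V_j\|_F^2\le\frac{2n}d\,\mathbb E|\langle X,Y_{Q_t}\rangle|+o(1). \tag{10}
$$

Since $Y_{Q_t}=PY+YP-PYP$,

$$
\langle X,Y_{Q_t}\rangle=\operatorname{tr}\big[J'(PV_{j-1})^T(2PXV_{j-1}-PXPV_{j-1})\big].
$$

We estimate $PXV_{j-1}$ from $X=M-\frac52I+(Z-Y)$. The inclusion $MQ_t\subset F_t$ gives $PM=PMP_{F_t}$. Moreover,

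$$
(Z-Y)v_{j-1}=\theta(v_{j-2}+v_{j-1})+o(1),\qquad (Z-Y)v_i=o(1)\quad(i\ge j).
$$

With probability tending to one, $\|M\|\le5$ and $\|X\|\le6$. As $Q_t\subset F_t$, we obtain

$$
\|PXV_{j-1}\|_F+\|PXPV_{j-1}\|_F\le C\|P_{F_t}V_{j-2}\|_F+o(1).
$$

All these norms have moments bounded uniformly in $n$, so the exceptional events contribute $o(1)$ to expectations. Since $n/d\le8k$, (10) yields

$$
\begin{aligned}
\mathbb E\|P_{F_t}V_j\|_F^2
&\le C_1k\,\mathbb E\big[\|PV_{j-2}\|_F\|P_{F_t}V_{j-2}\|_F\big]+o(1)\\
&\le\tfrac14\mathbb E\|P_{F_t}V_{j-2}\|_F^2+C_1^2k^2\,\mathbb E\|PV_{j-2}\|_F^2+o(1).
\end{aligned}
$$

The constant $C_1$ does not depend on $\rho,\gamma,L$ or $T$.

The hidden vectors lie in $N$. By (6), on $\mathcal G_t$,

$$
\|PV_{j-2}\|_F^2\le\|P_{F_{t-1}}V_{j-2}\|_F^2+\rho^2\|P_{F_t}V_{j-2}\|_F^2 .
$$

Our choice of $\rho$ now gives

$$
a_j(t)\le\tfrac12a_{j-2}(t)+\tfrac14\rho^{-2}a_{j-2}(t-1).
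$$

By induction on $i$,

$$
a_{2i}(t)\le(L+1)(3/4)^i\rho^{-2t}. \tag{11}
$$

*Step 3: comparison.* By (8), (9) and (11),

$$
e^{-20\gamma\ell}\le\varepsilon^2\le a_\ell(T)\le(2\ell+1)(3/4)^{\ell/2}\rho^{-2T}.
$$

For small $\gamma$, the integer $\ell$ is large, and this implies $2T\ln(1/\rho)\ge\ell/10$. Hence

$$
T\ge\frac{\ln(1/\varepsilon)}{200\gamma\ln(1/\rho)}\ge\frac{c\,2^{-k}\kappa}{k\ln2k}\ln\frac1\varepsilon.
$$

The right side is at least $2$ when $C$ is large. Removing the extra call therefore only changes $c$. ∎

### 3.4. Systems of polynomial dimension

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for $k\ge1$, $\kappa\ge Ck^22^k$, $n\ge\kappa^2$ and $0<\varepsilon\le1/\kappa$,*

$$
T_n(k,\kappa,\varepsilon)\ge c\left(\frac{\kappa}{k^22^k}\right)^{1/4}.
$$

**Remark 3.** Take $n=\lceil\kappa^2\rceil$ and $\varepsilon=1/\kappa$. A number of calls polynomial in $\ln n$, $\ln\kappa$ and $\ln(1/\varepsilon)$ then requires $k\ge\log_2\kappa-O(\ln\ln\kappa)$. By Theorem 1, $k=\lceil\log_2\kappa\rceil$ suffices.

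*Proof.* Define $\gamma$ by $\kappa=C_2k^22^k\gamma^{-4}$, and put

$$
\theta=\sqrt\delta,\qquad\rho=\delta\gamma^2,\qquad z=1-\gamma+\frac1{1-\gamma},\qquad\alpha=\frac{C_3}{\theta\gamma^2}.
$$

We choose the absolute constants $C_3$, $C_2$ and $C$ sufficiently large, in that order. Then $\gamma$ is small and $d\ge k^3\gamma^{-8}$.

Use (3) with two hidden vectors $w,\xi$ and

$$
v=\xi+\gamma w,\qquad Z=\theta ww^T,\qquad D=\theta zP_N+\alpha P_N^\perp,\qquad\Lambda=2\alpha.
$$

It suffices to prove $T\ge c/\gamma$, so we may assume $T\le1/\gamma$. In Lemma 2 take $\zeta=1$. Then $\nu\le Ck/\gamma$ and

$$
\mathbb P(\mathcal G_t^c)\le2^{-n}+\mathbb P(|w|^2>2)\le Ce^{-cd}.
$$

Put $a(t)=\mathbb E|P_{K_t}w|^2$.

*Step 1: success implies $a(T+1)\ge c\gamma$.* In this step, estimates hold with probability tending to one as $\gamma\to0$, uniformly in $n$ and $k$.

The compression $W'$ of $W/\theta$ to $N$ is a GOE matrix of order $d$. Put $z'=2+\gamma^2/2$ and, on $N$, define

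$$
G=(zI+W')^{-1},\qquad G'=(z'I+W')^{-1},\qquad B=zI+W'-ww^T.
$$

By (F1), both resolvents are positive and have norm at most $4\gamma^{-2}$. Their normalized traces differ by $O(\gamma^{-2}d^{-1/2})=O(\gamma^2)$ from

$$
s(z)=1-\gamma\qquad\text{and}\qquad s(z')=1-\gamma/\sqrt2+o(\gamma),
$$

respectively. Their quadratic and bilinear forms in $w,\xi$ have conditional standard deviation $O(\gamma^2)$. Thus, up to errors $o(\gamma)$, the quadratic forms equal $s(z)$ and $s(z')$, and $w^TG\xi$ vanishes.

In particular, $w^TG'w<1$. Hence $z'I+W'-ww^T\succeq0$ and $B\succeq\frac12\gamma^2I$. The inequality $G^2\preceq(G'-G)/(z-z')$ gives $|Gw|,|G\xi|\le C\gamma^{-1/2}$. From

$$
B^{-1}=G+\frac{Gww^TG}{1-w^TGw}
$$

we obtain

$$
w^TB^{-1}v=1+o(1),\qquad|B^{-1}v|\le C\gamma^{-1/2},\qquad|B^{-1}w|\le C\gamma^{-3/2}. \tag{12}
$$

Since $\|W\|\le3$, the Schur complement of $M$ on $N$ is $\theta(B-B')$, where

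$$
\|B'\|\le\frac9{\theta(\alpha-3)}\le\frac{18\gamma^2}{C_3}.
$$

For large $C_3$, completing the square in the $N^\perp$ variable gives $c\theta\gamma^2I\preceq M\preceq2\alpha I$. For large $C_2$, the system therefore belongs to $\mathcal A(n,\kappa)$.

The vector $p=\theta P_Ny^*$ satisfies $p=B^{-1}v+B^{-1}B'p$. For large $C_3$, (12) gives

$$
|p|\le C\gamma^{-1/2},\qquad\langle w,p\rangle\ge1/2.
$$

Also $|y^*|_M^2=\theta^{-1}v^Tp\le C\theta^{-1}\gamma^{-1/2}$. On success, (4) implies

$$
|\theta P_N\hat y-p|\le C\varepsilon\gamma^{-5/4}=o(1),
$$

because $\varepsilon\le\gamma^4$. Since $P_N\hat y\in K_{T+1}$, we have $|P_{K_{T+1}}w|^2\ge c\gamma$ with probability at least $1/2$.

*Step 2: each call adds at most $C\gamma^2$.* Condition on $N$ and the seed. Compare the law of $(w,v,\tau_t)$ with the law in which $v=\xi$ and $Z=0$. Under the latter, $w$ is independent of $K_{t+1}$.

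The change in $v$ contributes $d\gamma^2/2$ to the divergence. By Lemma 3 with $M_0=D$ and $Y=Z$, the record contributes at most

$$
\mathbb E\Big[\frac n4\|Z_{Q_t}\|_F^2-\frac n2\langle W,Z_{Q_t}\rangle\Big].
$$

Put $w'=P_{K_t}^\perp w$ and $w''=P_{Q_t}^\perp w$. Then

$$
\|Z_{Q_t}\|_F^2=\theta^2(|w|^4-|w''|^4)\le2\theta^2|w|^2|P_{Q_t}w|^2.
$$

We also have $\mathbb E\,w^TWw=0$ and $n\theta^2=d$. Thus (F3) with $u=1-1/d$ gives

$$
a(t+1)\le\gamma^2+\mathbb E\big[|w|^2|P_{Q_t}w|^2\big]+\theta^{-1}\mathbb E\,w''^TWw''+\frac{1+\nu\ln d}d. \tag{13}
$$

The last term is at most $C\gamma^2$. The same argument without a record gives $a(1)\le C\gamma^2$.

By (6) and $\operatorname{Var}|w|^2=2/d$, the second term on the right of (13) is at most $a(t)+\rho^2+Cd^{-1/2}$. On $\mathcal G_t$, (6) also gives $|w'-w''|\le\rho|w|$. Consequently,

$$
\mathbb E\,w''^TWw''\le\mathbb E[\mathbf 1_{\mathcal G_t}w'^TWw']+C\rho+Ce^{-cd}. \tag{14}
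$$

It remains to control the bias that earlier Boltzmann samples induce in the unobserved block of $W$. Put

$$
X=\rho^2|w|^2P_N^\perp P_{K_t}^\perp-w'w'^T .
$$

This symmetric matrix annihilates $K_t$, and hence $y_1,\dots,y_{t-1}$. On $\mathcal G_t$, (5) gives $y^TXy\ge0$ for every $y\in\Gamma(S_1\cup\dots\cup S_{t-1})$.

Fix $N,w,\xi$ and the seed. Prescribe $q_1,\dots,q_{t-1}$, and condition on $M|_{K_t}$. These data determine $X$ and $\mathcal G_t$. Property $(*)$ holds for $K_t$ by the same induction as before. The unobserved block of $W$ is therefore $uX+\widetilde W$, where $u$ is a centred Gaussian variable independent of $\widetilde W$ and $\langle\widetilde W,X\rangle=0$.

On $\mathcal G_t$, Proposition 1 shows that the probability $\pi(M)$ of the prescribed labels is nondecreasing in $u$. Thus $u\,\pi(M)$ has nonnegative conditional expectation. Averaging and summing over the labels gives

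$$
\mathbb E[\mathbf 1_{\mathcal G_t}\langle W,X\rangle]\ge0 .
$$

The variable $\operatorname{tr}(WP_N^\perp)$ is centred Gaussian with variance at most $2$, and $|\operatorname{tr}(WP_N^\perp P_{K_t})|\le\nu\|W\|$. Therefore

$$
\mathbb E[\mathbf 1_{\mathcal G_t}w'^TWw']\le\rho^2\,\mathbb E\big[|w|^2\,|\operatorname{tr}(WP_N^\perp P_{K_t}^\perp)|\big]\le C\rho^2\nu .
$$

Our parameters satisfy $(\rho+\rho^2\nu+e^{-cd})/\theta\le C\gamma^2$. Substitution into (14) and (13) yields $a(t+1)\le a(t)+C\gamma^2$.

The two steps give $c\gamma\le C(T+1)\gamma^2$. For small $\gamma$, the number of calls is thus at least $c/\gamma$, even after the extra call is removed. ∎

## 4. Conclusions

In the oracle model of Section 2, with $\kappa\ge Ck^22^k$ and $\varepsilon\le1/100$, the dimension-independent number of calls needed to solve a linear system is $2^{-k}\kappa\ln(1/\varepsilon)$ up to a factor polynomial in $k$. Uniform grids at positive temperature attain this rate. Arbitrary encodings and exact ground states improve it by at most that factor. At accuracy $1/\kappa$, a polylogarithmic number of calls requires about $\log_2\kappa$ qubits per unknown already in dimension $\lceil\kappa^2\rceil$.

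Two questions remain open: the exact power of $k$ in (1), and whether the lower bound in (1) holds in dimension polynomial in $\kappa$ and $1/\varepsilon$.
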